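# A Max-Flow Min-Cut Dichotomy for Network Lasso with Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network Lasso learns a networked exponential family by penalizing a norm of the parameter differences across edges. It pools the data points exactly when their score vectors can be routed as a vector-valued flow. For any norm, cuts predict the pooling threshold on $N$-node graphs up to a factor $O(\log N)$. We determine when this factor can be improved independently of the dimension. If the norm is equivalent to a uniformly convex one, the factor is $O((\log N)^{1-\delta})$ for some $\delta>0$. For every other norm, a Euclidean sum of copies has factor $\Theta(\log N)$, already on the three-dimensional grid. The upper bound rests on a differentiation inequality for random walks that needs no regularity of the graph. For $\ell_p$ penalties with $1<p\le2$, the exact order is $(\log N)^{1/p}$.

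## 1 Introduction

Networked exponential families attach a probabilistic model to each node of a graph [1]. They are learnt with the network Lasso (nLasso), which pools well-connected data points by penalizing the total variation (TV) of the parameters [2]. The basic question about this method is which features of the network decide when pooling occurs.

The analysis in [1] controls the noise through a spectral gap, and its experiments measure connectivity by a scalar flow. That paper ends by proposing to relate its assumptions to network flow problems. The flows that govern nLasso are, however, vector-valued. This is shown in [3] for general penalties and used in [4] to characterize convex clustering.

For scalar parameters, the max-flow min-cut theorem turns the flow condition into a condition on two-way splits of the data [5]. This fails for vectors, where the TV ball has extreme points with more than two values [6]. We call the resulting loss the *flow-cut gap*. For the $\ell_\infty$ penalty it contains the multicommodity gap of Leighton and Rao, which has order $\log N$ [7]. Tree decompositions give $O(\log N)$ for every norm [8, 9].

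This paper determines which norms do better. The answer is superreflexivity, meaning equivalence to a uniformly convex norm. Max-flow min-cut thus characterizes superreflexivity, as do embeddings of trees [10] and diamond graphs [11].

The results closest to our upper bound are differentiation theorems for Lipschitz maps into Banach spaces. They require a Euclidean domain [12], or a doubling space with a Poincaré inequality [13]. In contrast, our graph is arbitrary, and we only use that its random walk has entropy at most $\ln N$. Interpolation with a Hilbert space handles particular norms. Whether it reaches all uniformly convex spaces was left open in [14], and our main proof does not use it.

Several ingredients come from earlier work. Paying for heat kernel gradients at all scales from one entropy budget is the idea behind the localization bound for electrical flows in [15]; see also [16]. Martingale representations of reversible walks in smooth spaces appear in [17]. Our Lemmas 6 and 7 adapt the expert construction of [18] and the sequential symmetrization of [19]. The main new step is Lemma 8.

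**Contribution.** We prove:

- a power improvement over the $\log N$ gap for every uniformly convex penalty, on every weighted graph and in every dimension;
- a converse for Euclidean sums of every norm that is not superreflexive;
- the exact order of the gap for $\ell_p$ and Schatten penalties with $1<p\le2$.

**Outline.** Sec. 2 recalls the model. Sec. 3 relates pooling to flows and cuts. Sec. 4 lists some penalties, and Sec. 5 states the results. The proofs are in Sec. 7.

**Notation.** $X$ is a real Banach space with dual $X^*$, and both norms are written $\|\cdot\|$. The space $\ell_2(X)$ consists of sequences in $X$ with finite norm $(\sum_k\|x_k\|^2)^{1/2}$. For a random vector $Y$ we write $\|Y\|_{L^p}=(\mathrm E\|Y\|^p)^{1/p}$.

## 2 Networked Exponential Families

Let $\mathcal G=(\mathcal V,\mathcal E,A)$ be a connected graph with $N\ge2$ nodes and edge weights $A_e>0$. Each node $i$ in a training set $\mathcal M$ carries an observation from an exponential family. Its sufficient statistic is $t^{(i)}\in\mathbb R^d$, and its cumulant function $\Phi^{(i)}$ is assumed finite on $\mathbb R^d$. Outside $\mathcal M$ we set $t^{(i)}=0$ and $\Phi^{(i)}=0$.

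A penalty norm makes $\mathbb R^d$ a Banach space $X$. The nLasso minimizes
$$
\sum_{i\in\mathcal V}\big[\Phi^{(i)}(w(i))-\langle t^{(i)},w(i)\rangle\big]+\lambda\|w\|_{\rm TV},
\qquad
\|w\|_{\rm TV}:=\sum_{\{i,j\}\in\mathcal E}A_{ij}\|w(i)-w(j)\|,
\tag{1}
$$
over graph signals $w:\mathcal V\to X$.

## 3 Network Lasso, Flows and Cuts

A *demand* is a map $b:\mathcal V\to X^*$ with sum zero. Write $b(S)=\sum_{i\in S}b(i)$ and $\langle b,w\rangle=\sum_i\langle b(i),w(i)\rangle$. Let $A(\partial S)$ be the weight of the edges leaving $S$. Define
$$
\operatorname{flow}(b):=\sup_{w\text{ nonconstant}}\frac{\langle b,w\rangle}{\|w\|_{\rm TV}},
\qquad
\operatorname{cut}(b):=\max_{\emptyset\ne S\subsetneq\mathcal V}\frac{\|b(S)\|}{A(\partial S)}.
$$
By the Hahn–Banach theorem, $\operatorname{flow}(b)$ is the least $\lambda$ for which an $X^*$-valued flow with divergence $b$ has norm at most $\lambda A_e$ on each edge.

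Writing a scalar signal $f$ as an integral over its level sets gives
$$
\Big\|\sum_if(i)b(i)\Big\|\le\operatorname{cut}(b)\,\|f\|_{\rm TV}.
\tag{2}
$$
Hence $\operatorname{cut}(b)$ is the least $\lambda$ for which each scalar demand $\langle b(\cdot),x\rangle$ with $\|x\|\le1$ can be routed separately.

Both numbers are thresholds for nLasso. Let $\hat v$ be a maximum likelihood estimate for the pooled data. The scores $b(i)=t^{(i)}-\nabla\Phi^{(i)}(\hat v)$ form a demand. At the constant signal $\hat v$, the derivative of (1) in direction $w$ is $\lambda\|w\|_{\rm TV}-\langle b,w\rangle$. By convexity:

- the pooled model solves (1) if and only if $\lambda\ge\operatorname{flow}(b)$;
- no model with two clusters improves on it if and only if $\lambda\ge\operatorname{cut}(b)$.

Every demand arises in this way from a Gaussian location family.

The **flow-cut gap** $\Gamma_X(N)$ is the supremum of $\operatorname{flow}(b)/\operatorname{cut}(b)$ over nonzero demands on connected weighted graphs with at most $N$ nodes. It is at least one. To express bounds that do not depend on $d$, we allow $X$ to be infinite-dimensional.

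## 4 Some Examples

### 4.1 Coordinate-Wise Penalties

For $X=\ell_1$ the coordinates are routed independently, so $\Gamma_X(N)=1$. For $X=\ell_\infty$ they are commodities sharing each edge, and $\Gamma_X(N)$ has order $\log N$ [7, 9].

### 4.2 Uniformly Convex Penalties

The Euclidean penalty of [1, 2] is uniformly convex. So are the $\ell_p$ and Schatten $p$-norms for $1<p<\infty$, and mixed norms built from them. Uniform convexity does not require any coordinate or spectral structure.

### 4.3 Several Local Models per Node

Suppose each node carries several parameter blocks, each measured in $X$. Combining the blocks by a Euclidean norm gives the penalty $\ell_2(X)$. For $X=\ell_1$ this is the exclusive Lasso norm [20].

## 5 Analysis of the Flow-Cut Gap

A Banach space is *superreflexive* if it has an equivalent uniformly convex norm. Our main result is the following.

**Theorem 1.** *There are absolute constants $c,C>0$ such that every Banach space $X$ satisfies one of the following, for all $N\ge2$.*

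*(a) If $X$ is superreflexive, there are $\delta,C_X>0$ such that*
$$
\Gamma_X(N)\le\Gamma_{\ell_2(X)}(N)\le C_X(\ln N)^{1-\delta}.
$$

*(b) If $X$ is not superreflexive, then*
$$
c\ln N\le\Gamma_{\ell_2(X)}(N)\le C\ln N.
$$
*Unweighted three-dimensional grids attain this order.*

In particular, $\Gamma_{\ell_2(X)}(N)=o(\log N)$ if and only if $X$ is superreflexive. An intermediate order such as $\log N/\log\log N$ never occurs for $\ell_2(X)$.

The Euclidean sum cannot be dropped from (b), since $\ell_1$ has gap one. Grouping $\ell_1$ blocks into the exclusive Lasso norm takes the gap from the smallest possible order to the largest.

Part (a) has a quantitative form, which also applies to finite-dimensional penalties.

**Assumption 1.** There are $r\ge2$ and $\Lambda\ge1$ such that each of the spaces $Y=X$ and $Y=X^*$ admits maps $\Psi:Y\to\mathbb R$ and $\Psi':Y\to Y^*$ with $\Psi(0)=0$ and
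$$
\Psi(y)\ge\|y\|^{r/(r-1)},\qquad
\Psi(y+a)\le\Psi(y)+\langle\Psi'(y),a\rangle+\Lambda
\quad\text{for all }y\text{ and all }\|a\|\le1.
$$

**Theorem 2.** *Under Assumption 1,*
$$
\Gamma_X(N)\le C(r,\Lambda)\,(\ln N)^{1-\delta},\qquad \delta=\frac1{192(r+1)^3}.
$$

Thus, if no two-cluster model beats the pooled model at level $\lambda$, then no model at all beats it at level $C(r,\Lambda)(\ln N)^{1-\delta}\lambda$. The local Fisher information matrices may be singular.

The value of $\delta$ is not optimal. For some classical norms we can give the exact exponent.

**Theorem 3.** *Let $1<p\le2$, and let $X$ be $\ell_p$ or the Schatten class $S_p$. There are $c_p>0$ and an absolute constant $C$ such that*
$$
c_p(\ln N)^{1/p}\le\Gamma_X(N)\le C(\ln N)^{1/p}.
$$

The exponent tends to one as $p\downarrow1$, although the gap at $p=1$ equals one.

## 6 Conclusion

For penalties formed as Euclidean sums, cuts describe the pooling threshold of nLasso to within $o(\log N)$ exactly when the underlying norm is superreflexive. In that case the improvement is a power of $\log N$. The optimal exponent for a general uniformly convex norm remains open. We also leave open the gap of the nuclear norm without Euclidean sums.

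## 7 Proofs

Sec. 7.1 reduces the upper bounds to showing that a Lipschitz signal is nearly harmonic at most time scales of a random walk. Lemma 6 controls a single scale. Lemma 7 shows that the local covariance of the gradient rarely changes between scales. While it stays fixed, it provides a Hilbert seminorm in which different scales are almost orthogonal (Lemma 8). Secs. 7.2–7.4 prove the theorems.

The constant $C$ may change from line to line. It depends only on $r$ and $\Lambda$ where Assumption 1 is used, and is absolute elsewhere.

### 7.1 Helper Results

Put $n=3N^3$. Call a connected graph with a demand $b$ and a signal $w$ *normalized* if it has at most $n$ nodes and
$$
\sum_eA_e=1,\qquad \operatorname{cut}(b)\le1,\qquad \max_x\|w(x)\|\le n,\qquad \max_{\{x,y\}\in\mathcal E}\|w(x)-w(y)\|\le1.
$$

**Lemma 4.** *If $\langle b,w\rangle\le G$ for all normalized instances, then $\Gamma_X(N)\le CG$.*

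*Proof.* Take an instance on at most $N$ nodes with $\operatorname{cut}(b)\le1$. Apply the theorem of [8] to the finite metric space $w(\mathcal V)$. It gives partitions $\mathcal P_j$ of $\mathcal V$, $j\in\mathbb Z$, each refining the next. The parts of $\mathcal P_j$ have $w$-diameter at most $2^j$, nodes with equal values are never separated, and
$$
\sum_j2^jA(\partial\mathcal P_j)\le C\ln N\,\|w\|_{\rm TV}.
$$
Here $\partial\mathcal P_j$ is the set of edges between parts. Let $H=\lceil\log_2N\rceil$. Some residue class $\mathcal J$ modulo $H$ satisfies $\sum_{j\in\mathcal J}2^jA(\partial\mathcal P_j)\le C\|w\|_{\rm TV}$.

On each part of $\mathcal P_j$, let $w_j$ equal the value of $w$ at the first node of that part. Put $y_j=w_j-w_{j+H}$. Up to a constant, $w$ is the finite sum $\sum_{j\in\mathcal J}y_j$, and $\|y_j(x)\|\le2^{j+H}$ for all $x$.

Consider an edge across which $w$ changes by $\ell>0$. Across this edge, the $y_j$ with $2^{j+H}<\ell$ change by at most $4\ell$ in total. The signal $w_j$ changes only if the edge lies in $\partial\mathcal P_j$, and then by at most $\ell+2^{j+1}$. Exactly one $j\in\mathcal J$ has $2^j<\ell\le2^{j+H}$. Summing over edges gives
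$$
\sum_{j\in\mathcal J}\big(\|y_j\|_{\rm TV}+2^jA(\partial\mathcal P_j)\big)\le C\|w\|_{\rm TV}.
\tag{3}
$$

For each $j$ with $y_j\ne0$, contract the parts of $\mathcal P_j$, adding demands and parallel weights. Interpolate $2^{-j}y_j$ linearly along each edge. Subdivide the edge into the fewest equal pieces on which this signal changes by at most one. Each piece keeps the weight of the edge, and new nodes get demand zero.

These operations do not increase $\operatorname{cut}(b)$. The new graph has at most $N+4N\binom N2\le n$ nodes and total weight at most $2^{-j}\|y_j\|_{\rm TV}+A(\partial\mathcal P_j)$. Dividing weights and demands by the total weight normalizes the instance. Hence
$$
\langle b,y_j\rangle\le G\big(\|y_j\|_{\rm TV}+2^jA(\partial\mathcal P_j)\big).
$$
Sum over $j\in\mathcal J$ and use (3). $\square$

Now fix a normalized instance. Label the endpoints of each edge $e_+$ and $e_-$, and put
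$$
\nabla f(e)=\tfrac12\big(f(e_+)-f(e_-)\big),\qquad \pi_x=\tfrac12\sum_{e\ni x}A_e.
$$
Consider the following lazy random walk. From $V_{i-1}$, choose an incident edge $e_i$ with probability proportional to its weight. An independent uniform sign $\xi_i$ then selects the endpoint $V_i$ of $e_i$.

We take the walk stationary and indexed by $\mathbb Z$, so $V_i$ has law $\pi$ and $e_i$ has law $A$. Norms and pairings of node and edge functions refer to these laws. The transition operator $P$ is self-adjoint, has spectrum in $[0,1]$, and satisfies $I-P=\nabla^*\nabla$.

Put $F_i=\nabla w(e_i)$. Reversibility gives, for $u\ge0$,
$$
\mathrm E[\xi_0F_0\mid V_u]=\big(P^u(I-P)w\big)(V_u).
\tag{4}
$$
Define $L=\lceil3\log_2n\rceil$ and
$$
s_t=\mathrm E[\xi_0\mid e_0,V_t],\qquad J_t=\mathrm Es_t^2,\qquad \kappa_j=2^jJ_{2^j}.
$$
The failure of $w$ to be harmonic at time $t=2^j$ is measured by
$$
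q_j:=t^{-1/2}(P^t-P^{3t})w,\qquad \gamma_j:=\|q_j\|_{L^1}.
$$
By (4),
$$
q_j(V_{3t})=t^{-1/2}\,\mathrm E\Big[\sum_{i=1}^{2t}\xi_iF_i\,\Big|\,V_{3t}\Big].
\tag{5}
$$
Finally, let $\rho_t(x,y)=\sum_v|P^t(x,v)-P^t(y,v)|$.

**Lemma 5.** *The sequence $J_t$ is nonincreasing, and*
$$
\sum_{j\ge0}\kappa_j\le L,\qquad \|\rho_t(V_0,V_u)\|_{L^2}\le2\sqrt{uJ_t},
\tag{6}
$$
$$
\langle b,w\rangle\le6+2\sqrt L\,\Big(\sum_{j=0}^{L-1}\|q_j\|_{L^2}^2\Big)^{1/2}.
\tag{7}
$$

*Proof.* Monotonicity follows from $s_{t+1}=\mathrm E[s_t\mid e_0,V_{t+1}]$. For the mutual information $\mathrm I$, the chain rule, data processing and Pinsker's inequality give
$$
\mathrm I(V_0;V_t)=\mathrm I(e_0;V_t)+\mathrm I(\xi_0;V_t\mid e_0)\ge\mathrm I(V_{-1};V_t)+J_t/2.
$$
By stationarity this telescopes to $\sum_tJ_t\le2\ln n$. Monotonicity then gives $\sum_j\kappa_j\le4\ln n\le L$.

Let $h(x)=(\sqrt{P^t(x,v)})_v$, with the Euclidean norm. By Cauchy–Schwarz, $\rho_t(x,y)\le2\|h(x)-h(y)\|$. With $p_\pm=P^t(e_\pm,v)$ we have
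$$
J_t=\sum_{e,v}A_e\frac{(p_+-p_-)^2}{2(p_++p_-)}\ge2\|\nabla h\|_{L^2}^2.
$$
Since $I-P^u\preceq u(I-P)$, we get $\mathrm E\|h(V_0)-h(V_u)\|^2\le2u\|\nabla h\|_{L^2}^2\le uJ_t$. This proves (6).

Let $\hat b(x)=b(x)/\pi_x$. By reversibility and (2),
$$
\|P^t\hat b(v)\|\le\pi_v^{-1}\|P^t(\cdot,v)\|_{\rm TV}=2\,\mathrm E\big[\,|s_t|\;\big|\;V_t=v\big].
$$
Thus $\|P^t\hat b\|_{L^2}\le2\sqrt{J_t}$. Pair $b$ with the identity
$$
w=(I-P^2)w+\sum_{j=0}^{L-1}2^{j/2}P^{2^j}q_j+P^{2^{L+1}}w.
$$
The first term contributes at most $4$, and the last at most $2n\sqrt{2^{-L}\ln n}\le2$. Term $j$ of the sum contributes at most $2\sqrt{\kappa_j}\|q_j\|_{L^2}$. Cauchy–Schwarz gives (7). $\square$

By (5), $\|q_j\|_{L^2}\le\sqrt{\kappa_j}$ for any norm. Lemmas 4 and 5 therefore recover the known bound
$$
\Gamma_X(N)\le C\ln N\qquad\text{for every }X.
\tag{8}
$$

For the rest of this subsection, Assumption 1 holds. All random vectors below take finitely many values.

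**Lemma 6.** *Let $Y$ be $X$ or $X^*$, and let $\mathcal F_0\subset\dots\subset\mathcal F_m$ be a filtration. Let $\xi_i$ be an $\mathcal F_i$-measurable uniform sign independent of $\mathcal F_{i-1}$. Let $a_i\in Y$ be $\mathcal F_{i-1}$-measurable with $\|a_i\|\le1$. Let $Z$ be any finitely valued random variable and $z=z(Z)\in Y^*$ with $\|z\|\le1$. Put*
$$
\mathcal I=\mathrm E\Big[\sum_{i=1}^m\mathrm E[\xi_i\mid\mathcal F_{i-1},Z]^2\,\Big|\,Z\Big].
$$
*For every $2$-Lipschitz $\psi:\mathbb R\to[-1,1]$ and every $\varepsilon\in(0,1]$, there is $R=R(Z)\ge0$ with $\|R\|_{L^4}\le C\varepsilon^{-r}$ and*
$$
m^{-1/2}\,\mathrm E\Big[\sum_i\xi_i\psi(\langle z,a_i\rangle)\,\Big|\,Z\Big]\le3\varepsilon\sqrt{\mathcal I}+R.
\tag{9}
$$
*In particular, $m^{-1/2}\|\mathrm E[\sum_i\xi_ia_i\mid Z]\|$ satisfies such a bound.*

*Proof.* Put $\alpha=\varepsilon/(2\Lambda)$ and $D=(2/\varepsilon)\alpha^{1-r}\le C\varepsilon^{-r}$. Since $r\ge2$, we have $\sqrt D/\varepsilon\le C\varepsilon^{-r}$. If $m\le D/\varepsilon^2$, take $R=\sqrt m$.

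Otherwise, mark each index with probability $D/(\varepsilon^2m)$, independently of everything else. For a word $\sigma\in\{-1,0,1\}^m$ supported on the marked indices, set
$$
\theta_i^\sigma=\sum_{l<i}\sigma_la_l,\qquad p_i^\sigma=\alpha\langle\Psi'(\theta_i^\sigma),a_i\rangle.
$$
Define one such word $\sigma^*$ recursively. Call $i$ *bad* if $|\langle z,a_i\rangle-p_i^{\sigma^*}|>\varepsilon$. If $i$ is bad and marked, let $\sigma_i^*$ be the sign of this difference. Otherwise let $\sigma_i^*=0$.

The potential $\langle z,\theta\rangle-\alpha\Psi(\theta)$ starts at zero. By Assumption 1, each bad marked index raises it by at least $\varepsilon-\alpha\Lambda=\varepsilon/2$. It never exceeds
$$
\sup_{u\ge0}\big(u-\alpha u^{r/(r-1)}\big)\le\alpha^{1-r}.
$$
So at most $D$ indices are both bad and marked. Whether $i$ is bad does not depend on its own mark. Averaging over the marks alone, the expected number of bad indices is therefore at most $\varepsilon^2m$.

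The errors $d_i=\psi(\langle z,a_i\rangle)-\psi(p_i^{\sigma^*})$ thus satisfy $\mathrm E[\sum_id_i^2\mid Z]\le8\varepsilon^2m$. Each $d_i$ is determined by $\mathcal F_{i-1}$, $Z$ and the marks. Conditioning on these and applying Cauchy–Schwarz gives
$$
\mathrm E\Big[\sum_i\xi_id_i\,\Big|\,Z\Big]\le3\varepsilon\sqrt{m\mathcal I}.
$$
Hence (9) holds with
$$
R=m^{-1/2}\,\mathrm E\Big[\max_\sigma\Big|\sum_i\xi_i\psi(p_i^\sigma)\Big|\;\Big|\;Z\Big].
$$
Condition on the marks, and let $\nu$ be their number. The maximum is over $3^\nu$ martingales with increments bounded by one. By Azuma's inequality and a union bound, its fourth moment is at most $Cm^2(1+\nu)^2$. Since $\nu$ is binomial with mean $D/\varepsilon^2$, Jensen's inequality gives $\|R\|_{L^4}\le C\sqrt D/\varepsilon$.

For the last assertion, let $z$ be a norming functional and let $\psi$ be truncation to $[-1,1]$. $\square$

For $x\in X$, let $x\otimes x$ be the bilinear form $(g,g')\mapsto\langle g,x\rangle\langle g',x\rangle$ on $X^*$. For a symmetric form put $\|\Sigma\|=\sup_{\|g\|\le1}|\Sigma(g,g)|$.

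**Lemma 7.** *Let $F\in X$ be random with $\|F\|\le1$, let $\mathcal H_0\subset\dots\subset\mathcal H_m$ be a finite filtration, and put $\Sigma_i=\mathrm E[F\otimes F\mid\mathcal H_i]$. Then*
$$
\sum_{i=1}^m\mathrm E\|\Sigma_i-\Sigma_{i-1}\|\le Cm^{1-1/(2r+2)}.
$$

*Proof.* Choose an $\mathcal H_i$-measurable pair $(g_i,\chi_i)$, with $\|g_i\|\le1$ and $\chi_i=\pm1$, such that
$$
\chi_i(\Sigma_i-\Sigma_{i-1})(g_i,g_i)=\|\Sigma_i-\Sigma_{i-1}\|.
$$
Using fresh randomness, draw $(g_i',\chi_i')$ from the conditional law of this pair given $\mathcal H_{i-1}$. The sum to be bounded equals
$$
\mathrm E\sum_i\big(\chi_i\langle g_i,F\rangle^2-\chi_i'\langle g_i',F\rangle^2\big).
$$
Take fresh uniform signs $\xi_i$. Rename the two pairs $(a_i^+,\chi_i^+)$ and $(a_i^-,\chi_i^-)$, keeping their order if $\xi_i=1$ and swapping it otherwise. The expectation becomes
$$
\mathrm E\sum_i\xi_i\chi_i^+\langle a_i^+,F\rangle^2+\mathrm E\sum_i(-\xi_i\chi_i^-)\langle a_i^-,F\rangle^2.
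$$
Let $\mathcal F_{i-1}$ be generated by $\mathcal H_{i-1}$, the auxiliary variables with index below $i$, and $(a_i^\pm,\chi_i^\pm)$. The two original pairs are conditionally i.i.d. given the past. So $\xi_i$, and with it $\pm\xi_i\chi_i^\pm$, is a uniform sign independent of $\mathcal F_{i-1}$.

Apply Lemma 6 to each sum, with $Y=X^*$, $z=Z=F$ and $\psi(u)=\min(u^2,1)$. Since $\mathcal I\le m$, the total is at most $6\varepsilon m+C\varepsilon^{-r}\sqrt m$. Take $\varepsilon=m^{-1/(2r+2)}$. $\square$

We return to the walk. Put $W=\lceil\sqrt L\rceil\ge2$ and
$$
\Sigma^{(t)}=\mathrm E[F_0\otimes F_0\mid V_{-t},V_t],\qquad
\eta_j=\mathrm E\big\|\Sigma^{(2^j)}-\Sigma^{(2^{j+W})}\big\|,\qquad
K_j=1+\kappa_j+\frac1W\sum_{k=j}^{j+W-1}\kappa_k.
$$
Note that $\eta_j\le1$. By the Markov property, $\Sigma^{(t)}$ is unchanged if we also condition on any $V_u$ with $|u|>t$. So Lemma 7 applies along decreasing times. Applying it to each residue class of $j$ modulo $W$, and using (6), gives
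$$
\frac1L\sum_{j<L}\eta_j\le CL^{-1/(4r+4)},\qquad \frac1L\sum_{j<L}K_j\le3.
\tag{10}
$$

**Lemma 8.** *For every $j\ge0$,*
$$
\frac1W\sum_{k=j+1}^{j+W}\gamma_k\le CK_j\big(W^{-1/2}+\eta_j^{1/(8r+8)}\big).
$$

*Proof.* Put $\tau=2^j$, $T=2^{j+W}$ and $(U,U')=(V_0,V_{3\tau})$. Below, $k$ and $l$ range over $j+1,\dots,j+W$, and $i$ ranges over $\tau+1,\dots,2\tau$.

*Step 1: moving all scales to time $\tau$.* Choose $g_k:\mathcal V\to X^*$ with $\|g_k(v)\|\le1$ and $\langle g_k(v),q_k(v)\rangle=\|q_k(v)\|$. With $t=2^k$, set
$$
h_k=\sqrt{\tau/t}\sum_{u=0}^{2t/\tau-1}P^{t-\tau+u\tau}g_k,\qquad
\Delta_k=h_k(U')-h_k(U),\qquad \Delta=\sum_k\Delta_k.
$$
Then $(I-P^\tau)h_k=\sqrt{\tau/t}\,P^{t-\tau}(I-P^{2t})g_k$, and
$$
\|h_k\|_{L^\infty}\le2\sqrt{t/\tau},\qquad
\|(I-P^{3\tau})h_k\|_{L^\infty}\le6\sqrt{\tau/t},\qquad
\|\Delta_k\|_{L^2}\le10\sqrt{\kappa_{k-1}}.
\tag{11}
$$
For the last bound, $t-\tau\ge t/2$ gives $\|\Delta_k\|\le2\sqrt{t/\tau}\,\rho_{t/2}(U,U')$, and (6) applies. In particular, $\|\Delta\|_{L^2}\le10W\sqrt{K_j}$.

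Let $\mu=\tau^{-1/2}\mathrm E[\sum_i\xi_iF_i\mid U,U']$. Since $\xi_i$ is independent of $(U,e_i)$, we have $\mathrm E\langle h_k(U),\mu\rangle=0$. By (4) and self-adjointness,
$$
\mathrm E\langle h_k(U'),\mu\rangle=\tau^{-1/2}\big\langle P^\tau(I-P^\tau)h_k,\,w\big\rangle_\pi=\langle g_k,q_k\rangle_\pi=\gamma_k.
$$
Hence
$$
\sum_k\gamma_k=\mathrm E\langle\Delta,\mu\rangle.
\tag{12}
$$

Apply Lemma 6 with $a_i=F_i$, $Z=(U,U')$ and $\mathcal F_{i-1}=\sigma(V_0,e_1,\dots,V_{i-1},e_i)$. By the Markov property, $\mathrm E\mathcal I=\sum_iJ_{3\tau-i}\le\kappa_j$. Put $\bar\Sigma=\tau^{-1}\sum_i\mathrm E[F_i\otimes F_i\mid U,U']$. Lemma 6 and conditional Cauchy–Schwarz give, respectively,
$$
\|\mu\|\le3\varepsilon\sqrt{\mathcal I}+R,\qquad
\langle\Delta,\mu\rangle\le\sqrt{\mathcal I\,\bar\Sigma(\Delta,\Delta)}.
\tag{13}
$$

*Step 2: a slowly varying approximation of $\bar\Sigma$.* Write $\Sigma^{(T)}=\Theta(V_{-T},V_T)$, with $\Theta=0$ on pairs of probability zero. Define
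$$
\tilde\Sigma_{x,y}=\frac1\tau\sum_i\sum_{v,v'}P^{T-i}(x,v)\,P^{T+i-3\tau}(y,v')\,\Theta(v,v').
$$
These forms are positive semidefinite with norm at most one. Moreover,
$$
\tilde\Sigma_{U,U'}=\frac1\tau\sum_i\mathrm E[\Theta(V_{i-T},V_{i+T})\mid U,U'].
$$
The times $0$ and $3\tau$ are at distance at least $\tau$ from each $i$. So $\bar\Sigma$ is given by the same expression with the shift of $\Sigma^{(\tau)}$ in place of the shift of $\Sigma^{(T)}$. By Jensen's inequality,
$$
\mathrm E\|\bar\Sigma-\tilde\Sigma_{U,U'}\|\le\eta_j.
\tag{14}
$$
As $T\ge4\tau$, both powers of $P$ in the definition are at least $T/2$. Changing one subscript from $x$ to $y$ therefore changes $\tilde\Sigma(g,g')$ by at most $\rho_{T/2}(x,y)\|g\|\|g'\|$.

*Step 3: almost orthogonality.* Let $l\le k$. The pair $(U,U')$ is exchangeable, so
$$
\mathrm E\,\tilde\Sigma_{U,U'}(\Delta_k,\Delta_l)=-\mathrm E\,\big(\tilde\Sigma_{U,U'}+\tilde\Sigma_{U',U}\big)\big(\Delta_k,h_l(U)\big).
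$$
Replace the sum of the two forms by $2\tilde\Sigma_{U,U}$. Since $\mathrm E[\Delta_k\mid U]=-(I-P^{3\tau})h_k(U)$, the result is at most $24\cdot2^{(l-k)/2}$ by (11). The error of the replacement is at most
$$
2\|\rho_{T/2}(U,U')\|_{L^2}\,\|\Delta_k\|_{L^2}\,\|h_l\|_{L^\infty}
\le C\,2^{(l-j-W)/2}\sqrt{\kappa_{j+W-1}\kappa_{k-1}}.
$$
The square root is at most $WK_j$. Summing both geometric series over $l\le k$ gives
$$
\mathrm E\,\tilde\Sigma_{U,U'}(\Delta,\Delta)\le CWK_j.
\tag{15}
$$

*Step 4: conclusion.* By (14), the event $B=\{\|\bar\Sigma-\tilde\Sigma_{U,U'}\|>\sqrt{\eta_j}\}$ has probability at most $\sqrt{\eta_j}$. Outside $B$, use the second bound in (13) together with (15):
$$
\mathrm E\big[1_{B^c}\langle\Delta,\mu\rangle\big]\le\sqrt{\kappa_j}\,\Big(C\sqrt{WK_j}+\eta_j^{1/4}\|\Delta\|_{L^2}\Big).
$$
On $B$, use the first bound in (13) and Hölder's inequality:
$$
\mathrm E\big[1_B\langle\Delta,\mu\rangle\big]\le\|\Delta\|_{L^2}\Big(3\varepsilon\sqrt{\kappa_j}+C\varepsilon^{-r}\eta_j^{1/8}\Big).
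$$
If $\eta_j=0$, the event $B$ is null. Otherwise take $\varepsilon=\eta_j^{1/(8r+8)}$. Inserting the bounds into (12) proves the lemma. $\square$

### 7.2 Proof of Theorem 2

Fix a normalized instance and put $\gamma_j'=\min(\gamma_j,1)$. Every $k$ with $W\le k<L$ lies in $W$ of the windows $\{j+1,\dots,j+W\}$, $0\le j<L$. Also $\gamma_k'\le\sqrt{\gamma_k}$. Lemma 8, Cauchy–Schwarz, concavity and (10) give
$$
\begin{aligned}
\sum_{k<L}\gamma_k'
&\le W+\sum_{j<L}\Big(\frac1W\sum_{k=j+1}^{j+W}\gamma_k\Big)^{1/2}\\
&\le W+C\Big(\sum_{j<L}K_j\Big)^{1/2}\Big(\sum_{j<L}\big(W^{-1/2}+\eta_j^{1/(8r+8)}\big)\Big)^{1/2}
\le CL^{1-1/(64(r+1)^2)}.
\end{aligned}
\tag{16}
$$

It remains to pass from $L^1$ to $L^2$. Apply Lemma 6 to (5), with $Z=V_{3t}$. This gives $\|q_j\|\le\sqrt2(3\varepsilon\sqrt{\mathcal I}+R)$ pointwise, where $\mathrm E\mathcal I\le2\kappa_j$.

Let $Q=\min(\|q_j\|,\sqrt2R)$, so that $\|q_j\|\le C\varepsilon\sqrt{\mathcal I}+Q$. We have $\mathrm EQ^2\le C\varepsilon^{-2r}$. By Hölder's inequality we also have
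$$
\mathrm EQ^2\le(\mathrm EQ)^{2/3}(\mathrm EQ^4)^{1/3}\le C\varepsilon^{-4r/3}\gamma_j^{2/3}.
$$
Therefore
$$
\|q_j\|_{L^2}^2\le C\varepsilon^2\kappa_j+C\varepsilon^{-2r}(\gamma_j')^{2/3}.
$$
Sum over $j$, using (6), (16) and concavity:
$$
\sum_{j<L}\|q_j\|_{L^2}^2\le CL\Big(\varepsilon^2+\varepsilon^{-2r}L^{-1/(96(r+1)^2)}\Big).
$$
With $\varepsilon=L^{-\delta}$, the right side is at most $CL^{1-2\delta}$. By (7), $\langle b,w\rangle\le CL^{1-\delta}$. Since $L\le C\ln N$, Lemma 4 completes the proof. $\square$

### 7.3 Proof of Theorem 1

**Part (a).** Placing demands and signals in the first coordinate shows $\Gamma_X\le\Gamma_{\ell_2(X)}$.

If $X$ is superreflexive, so are $\ell_2(X)$ and its dual [22]. Pisier's renorming theorem [21, 22] states that, for all $s>1$ close enough to one, a superreflexive space has an equivalent norm $|\cdot|$ and a constant $\Lambda$ with
$$
|y+a|^s+|y-a|^s\le2|y|^s+\Lambda\|a\|^s.
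$$
We may scale so that $|\cdot|\ge\|\cdot\|$. Take $\Psi=|\cdot|^s$, and let $\Psi'$ be a subgradient. Then $\Psi(y-a)\ge\Psi(y)-\langle\Psi'(y),a\rangle$. So Assumption 1 holds for $\ell_2(X)$ with $r=s/(s-1)$, and Theorem 2 applies.

**Part (b).** The upper bound is (8). For the lower bound we reuse the letters $n$ and $L$. Let $n=2^L$, and take the grid $\{0,\dots,n-1\}^3$ with unit weights.

James's theorem [23, 22] states that a space which is not superreflexive contains arbitrarily long sequences $x_i\in X$ and $f_k\in X^*$, of norm at most one, with
$$
\langle f_k,x_i\rangle=\tfrac12\quad(k\le i),\qquad \langle f_k,x_i\rangle=0\quad(k>i).
$$
Index them by $-4n\le i,k\le4n$.

*Step 1: the construction.* The curve $\zeta(u)=\sum_i\min((u-i)_+,1)\,x_i$ is $1$-Lipschitz. For $|u|\le4n$ it satisfies $\langle f_k,\zeta(u)\rangle=\frac12(u-k)_+$.

Fix a smooth even function $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$. Put $\psi_l(u)=4^{-l}\varphi''(2^{-l}u)$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^3$, and let $s$ be independent and uniform on $[0,1]$. For $y\in[0,n]^3$, define
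$$
w(y)=\zeta(\theta^Ty+s),\qquad
\beta(y)=\sum_{l=1}^L\sum_k\psi_l(\theta^Ty+s-k)\,f_k.
$$
As functions of $(\theta,s)$, these are elements of $L^2(X)$ and $L^2(X^*)$. We use the norms and pairing of those spaces.

The map $w$ is $1$-Lipschitz, $\|w(y)\|\le Cn$, and $\|\beta(y)\|\le C\sum_l2^{-l}\le C$. Averaging over $s$ gives, for every $y$,
$$
\langle\beta(y),w(y)\rangle=\frac12\sum_{l=1}^L\int_0^\infty u\,\psi_l(u)\,du=\frac L2.
\tag{17}
$$

*Step 2: an estimate for sets.* Identify a node $x$ with the cube $x+[0,1]^3$. Let $\operatorname{Per}(S)$ be the surface area of a union $S$ of such cubes. We claim that
$$
\Big\|\int_S\beta\Big\|\le C\operatorname{Per}(S).
\tag{18}
$$
Put $G_l(u)=\int_S\psi_l(\theta^Ty+u)\,dy$ and $M_l=\big\|\sum_k|G_l(s-k)|\big\|_{L^2}$. The left side of (18) is at most $\sum_lM_l$.

First suppose that $S$ lies in a cube of side $\ell\ge1$. At most $C(\ell+2^l)$ terms in the sum over $k$ are nonzero. If $2^l\ge\ell$, the bound $|G_l|\le C\ell^34^{-l}$ gives $M_l\le C\ell^32^{-l}$.

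If $2^l<\ell$, then Cauchy–Schwarz, Plancherel's theorem and polar coordinates give
$$
M_l^2\le C\ell\,\mathrm E_\theta\!\int G_l^2
\le C\ell\int_{\mathbb R^3}|\widehat{1_S}(\omega)|^2\,\frac{|\widehat{\psi_l}(|\omega|)|^2}{|\omega|^2}\,d\omega
\le C\ell\int_{\mathbb R^3}|\widehat{1_S}(\omega)|^2\min(4^l|\omega|^2,1)\,d\omega.
$$
The minimum is at most $C$ times the average of $|e^{\mathrm i\omega^Tz}-1|^2$ over $|z|\le2^l$. Also $\int|1_S(y+z)-1_S(y)|^2dy\le|z|\operatorname{Per}(S)$. Hence $M_l^2\le C\ell\,2^l\operatorname{Per}(S)$. Summing over both ranges of $l$ yields
$$
\Big\|\int_S\beta\Big\|\le C\ell^2+C\ell\sqrt{\operatorname{Per}(S)}\le C\big(\ell^2+\operatorname{Per}(S)\big).
\tag{19}
$$

For general $S$ we use a dyadic form of Gustin's boxing argument [24]. In a grid cube of side $\ell$, a set $S'$ containing at most half of the nodes satisfies
$$
\#\{\text{edges of the cube leaving }S'\}\ge|S'|/(2\ell).
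\tag{20}
$$
To see this, join each pair of nodes by changing one coordinate at a time. Each edge lies on at most $\ell^4$ of these paths.

Cover $S$ by the maximal dyadic cubes $Q\subset\mathbb R^3$ in which it has density at least $1/16$. They are disjoint, and by maximality the density in each is below $1/2$. By (20), their side lengths satisfy $\sum_Q\ell_Q^2\le32\operatorname{Per}(S)$. Moreover,
$$
\sum_Q\operatorname{Per}(S\cap Q)\le\operatorname{Per}(S)+6\sum_Q\ell_Q^2.
$$
Applying (19) to each $S\cap Q$ proves (18).

*Step 3: the demand.* Let $\bar\beta$ be the mean of $\beta$ over $[0,n]^3$. By (18), $\|\bar\beta\|\le C/n$. Define
$$
b(x)=\int_{x+[0,1]^3}\beta-\bar\beta.
$$
Let $|S|\le n^3/2$. Every axis-parallel line of the grid that meets $S$ either contains an edge of $\partial S$ or lies entirely in $S$. With (20), this gives
$$
\operatorname{Per}(S)\le3|\partial S|+6|S|/n\le15|\partial S|.
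$$
So (18) and (20) imply $\|b(S)\|\le C|\partial S|$. Since $b$ has sum zero, $\operatorname{cut}(b)\le C$.

Restrict $w$ to the grid. Then $\|w\|_{\rm TV}\le3n^3$. By (17) and the bounds on $\beta$, $\bar\beta$ and $w$,
$$
\langle b,w\rangle\ge(L/2-C)\,n^3.
$$
For large $L$, the ratio $\operatorname{flow}(b)/\operatorname{cut}(b)$ is therefore at least $cL$.

This conclusion involves finitely many integrals of continuous functions of $(\theta,s)$. It persists, with a smaller $c$, for a suitable finitely supported law of $(\theta,s)$. For such a law, $L^2(X)$ is isometric to a finite block of coordinates of $\ell_2(X)$. Take the largest $L$ with $8^L\le N$. Bounded values of $N$ are covered by $\Gamma_{\ell_2(X)}(N)\ge1$. $\square$

### 7.4 Proof of Theorem 3

**Upper bound.** Fix a normalized instance. For an edge function $F$ and $t=2^j$, put
$$
T_jF(v)=t^{-1/2}\sum_{u=t}^{3t-1}\mathrm E[\xi_0F(e_0)\mid V_u=v]=t^{-1/2}\sum_{u=t}^{3t-1}(P^u\nabla^*F)(v).
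$$
Then $q_j=T_j\nabla w$. Regard $T=(T_j)_{j<L}$ as an operator from $L^\infty(X)$ to $\ell_2(L^2(X))$.

For every real or complex $X$ we have $\|T_jF\|_{L^2}\le2\sqrt{\kappa_j}\|F\|_{L^\infty}$. Hence $\|T\|\le2\sqrt L$.

For a Hilbert space, use $\sum_j2^jz^{2^{j+1}}\le(1-z)^{-1}$ for $0\le z<1$. The spectral theorem gives
$$
\sum_j\|T_jF\|_{L^2}^2\le4\big\langle\nabla^*F,(\nabla^*\nabla)^\dagger\nabla^*F\big\rangle_\pi\le4\|F\|_{L^2}^2,
$$
where $\dagger$ denotes the pseudo-inverse. Hence $\|T\|\le2$.

The complex spaces $\ell_p$ and $S_p$ are the interpolation spaces $[\ell_1,\ell_2]_\vartheta$ and $[S_1,S_2]_\vartheta$, with $\vartheta=2-2/p$. Complex interpolation gives $\|T\|\le2L^{1/p-1/2}$. Now (7) and Lemma 4 yield $\Gamma_X(N)\le C(\ln N)^{1/p}$.

**Lower bound.** Let $p'=p/(p-1)$, $k=\lceil p'\rceil$ and $m=\lfloor\log_2N\rfloor$. We may assume $m\ge k$. Take the hypercube $\{\pm1\}^m$ with unit weights. Index $d=\binom mk$ coordinates by the $k$-subsets $a$ of $\{1,\dots,m\}$, and set
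$$
b(x)_a=w(x)_a=\prod_{j\in a}x_j.
$$

Let $I_j$ be the number of edges of $\partial S$ in direction $j$. If $j\in a$, the endpoints of an edge of direction $j$ inside $S$ cancel in $b(S)_a$. Thus
$$
|b(S)_a|\le\min_{j\in a}I_j\le\prod_{j\in a}I_j^{1/k}.
$$
Since $p'\le k$, concavity gives
$$
\|b(S)\|_{p'}^{p'}\le\Big(\sum_jI_j^{p'/k}\Big)^k\le m^{k-p'}|\partial S|^{p'}.
$$
So $\operatorname{cut}(b)\le m^{k/p'-1}$.

On the other hand, $\langle b,w\rangle=2^md$ and $\|w\|_{\rm TV}=m2^m(kd/m)^{1/p}$. Using $d\ge(m/k)^k$, we obtain
$$
\frac{\operatorname{flow}(b)}{\operatorname{cut}(b)}\ge k^{-k/p'-1/p}\,m^{1/p}.
$$
Diagonal matrices give the same bound for $S_p$. $\square$
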